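\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Part}{\mathcal{P}}
\newcommand{\nw}{\operatorname{nw}}

\title{\bf Tight Bounds on the Size of Local Games\\ in Reversible Workspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical reactive controller synthesis replaces one large game by local games on several abstraction layers. This pays off only if the local games are small. It serves every navigation task only if the system can reach all states of a local game without leaving it. We ask when a hierarchy with both properties exists. We answer the question for reversible workspaces, that is, finite connected undirected graphs in which the environment may close passages temporarily. The size of a local game is its number of system states, exits included.

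For workspaces of maximum degree at most $\Delta\ge3$ and treewidth at most $k$, the best achievable size is $\Theta(\Delta+\sqrt{\Delta k})$ in the worst case. In a class of workspaces closed under adding walls and obstacles, constant size is achievable if and only if the degree is bounded and some minor is excluded. For grid buildings with $f$ floors of $n\times n$ cells and at most $s$ staircases between consecutive floors, $1\le s\le n^2$, the worst-case size is constant if $f=1$ and $\Theta(\sqrt{\min\{s,nf\}})$ if $f\ge2$. The upper bounds use logarithmically many layers. The lower bounds hold for any number of layers, even if the environment is passive.
\end{abstract}

\section{Introduction}

Reactive synthesis obtains a controller by solving a game between a system and its environment, and its cost grows with the game graph. Schmuck and Majumdar~\cite{SM} proposed to reduce this cost by a hierarchy of abstraction layers. Each state of a layer is a \emph{context} for the layer below and carries a \emph{local game}. Their controller solves one local game per layer and turns each abstract move into a reachability request for the next lower layer. Their running example is a robot in a multistory building, with cells, rooms and floors as layers.

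The hierarchy is an input to this method, and it has to meet two demands: (i)~all local games should be small, and (ii)~the requests should be realizable. Either demand is easy to meet in a building. We ask whether both can be met at once. For workspaces in which every move can be undone, we (i)~express the question as a width parameter, (ii)~construct hierarchies with small local games, and (iii)~prove matching worst-case lower bounds. In particular, local games of constant size suffice for every single floor, whatever its walls. Two floors of $n\times n$ cells can force a local game with $\Omega(\sqrt n)$ states, however many layers are used.

\paragraph{Navigable Layerings}
We call a hierarchy \emph{navigable} if, in each local game, the system can reach every state from every state of the context. This is exactly what the controller of~\cite{SM} needs to complete all tasks of the form ``go to cell $q$'', decomposed as in that paper. In an undirected workspace it means that all contexts are connected.

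The condition is a form of the in-block controllability of Caines and Wei~\cite{CW}, and clustered maps are common in hierarchical path finding~\cite{BMS}. For trees of bounded degree, Frederickson's topology trees~\cite{Fred} are hierarchies of connected clusters with constant local size. We know of no earlier work that determines how small the local games of such a hierarchy can be in general workspaces.

If connectivity is dropped, one arrives at sequences of partitions whose quotients have small degree. These define twin-width in its sparse form~\cite{TW1,HNST}. Twin-width is bounded on all subgraphs of the three-dimensional grid~\cite{TW1} and on sufficiently long subdivisions of arbitrary graphs~\cite{TW2}, so it does not detect the obstruction studied here.

\paragraph{Constructing Small Local Games}
Our first construction applies to graphs with $N$ vertices, maximum degree $\Delta$ and treewidth $k$. It yields local games of size $O(\Delta+\sqrt{\Delta k})$ on $O(\log N)$ layers. The size does not depend on $N$, and for bounded degree it is only the square root of the separator size. Even without connectivity, the closest twin-width bounds known to us are $O(\sqrt{\Delta N})$, due to Ahn et al.~\cite{AHKO}, and $O(\Delta k)$, which follows from Heinrich and Ra{\ss}mann~\cite{HR} and Ding and Oporowski~\cite{DO}. Our construction improves the second of these. Its main tool is a variant of the weighted expansion lemma from kernelization~\cite{KL}, proved with the rounding argument of Lenstra, Shmoys and Tardos~\cite{LST}.

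Our second construction gives constant size for graphs of bounded degree that exclude a fixed minor. It follows the idea of Norine et al.~\cite{NSTW} that such graphs have many light edges or many redundant vertices, which was applied to twin-width in~\cite{TW6}. We combine it with a device from kernelization that turns neighborhoods into cliques (see, e.g.,~\cite{Kim}). This allows us to contract along edges only and to keep the degree bounded.

\paragraph{Limits of Decomposition}
We exhibit graphs with $2m$ vertices and degree at most three such that every subdivision needs local games of size $\Omega(\sqrt m)$. The proof is by counting. It uses the balanced partitions with sparse quotient introduced by Hendrey et al.~\cite{HNST}, who showed that cubic graphs of this order have twin-width at most $m^{1/4+o(1)}$, with equality for almost all of them. Our exponent is larger because a nested family of connected sets with few neighbors can be described by $O(m)$ bits. Since the bound survives subdivision, standard routing techniques~\cite{Benes,LR} carry it over to buildings.

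Together, the bounds determine the worst case for given degree and treewidth, and for buildings of given shape, up to constant factors. They also characterize the subgraph-closed classes that admit local games of constant size. This last result is an analogue of the characterization of excluded minors by spanning twin-width due to Bonnet et al.~\cite{TW6}, a parameter that does not require connected parts.

\section{Preliminaries}

We recall the parts of the model of~\cite{SM} that we need, specialized to reversible motion, and then illustrate the question.

\subsection{Hierarchical Games Revisited}

\paragraph{Notation}
Graphs are finite, simple and undirected. A vertex set is \emph{connected} if it induces a connected subgraph. We write $\partial R$ for the set of edges with exactly one end in $R$. The members of a partition $\Part$ of the vertices of a graph $W$ are called \emph{blocks}. The \emph{quotient} $W/\Part$ has the blocks as vertices, and two distinct blocks are adjacent if an edge of $W$ joins them. The degree of a block is its degree in the quotient. Weights of vertices are extended to sets by addition. For minors, subdivisions and treewidth we follow~\cite{Diestel}. Constants hidden in asymptotic notation are absolute unless stated otherwise.

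\paragraph{Workspaces}
A \emph{workspace} is a connected graph $W=(Y,E)$ with $N\ge2$ vertices, called \emph{cells}. Any set $E_0\subseteq E$ of \emph{doors} turns it into a game graph $(X,Y,\delta,\rho)$. An environment state $x\in X=2^{E_0}$ is the set of closed doors, and the transition maps are
\[
 \delta(x,y)=X,\qquad \rho(x,y)=\{y\}\cup\{y'\mid yy'\in E\setminus x\}.
\]
Thus, in every round the environment sets the doors, and the robot waits or crosses an open edge. We assume that each door is open infinitely often. The robot cannot falsify this assumption, so we simply call a strategy winning if it wins all plays that satisfy it. All results hold for every $E_0$, including $E_0=\emptyset$.

\paragraph{Layers and Local Games}
A \emph{layering} of \emph{depth} $L$ is a sequence $\Part^0,\dots,\Part^L$ of partitions of $Y$, each refining the next, where $\Part^0$ consists of singletons and $\Part^L=\{Y\}$. The last partition only serves to treat the top game like the others. The system states of layer $l$ are the blocks of $\Part^l$, and moves between different states follow the edges of $W^l=W/\Part^l$.

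A block $\nu\in\Part^{l+1}$ is a \emph{context} for layer $l$. Its \emph{inner states} are the blocks of $\Part^l$ contained in $\nu$. Its \emph{exit states} are the other blocks of $\Part^l$ that are adjacent to an inner state. Together they are the system states of the \emph{local game graph} of $\nu$ \cite[Def.~2]{SM}. A local play ends when it reaches an exit state.

These state sets do not depend on how the environment is abstracted. We use a single environment state in each layer $l\ge1$, and a local game of layer $0$ retains the doors incident with its inner states.

\paragraph{The Dynamic Controller}
Every context has a local specification, which a winning play must meet during each visit, before leaving the context. The controller of \cite[Alg.~1]{SM} keeps one local game active in each layer. A move chosen in layer $l+1$ becomes a \emph{request} for layer $l$, which has to meet its local specification and then reach an exit state inside the requested block. Only layer $0$ moves the robot. Once all higher layers have finished, a layer plays for its local specification alone. The controller gets stuck if one of these games cannot be won.

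The \emph{go-to task} for a cell $q$ asks, in each context containing $q$, to reach the inner state containing $q$. It imposes nothing in other contexts.

\subsection{Example}\label{sec:example}

An \emph{$(n,f,s)$-building} is a workspace that is a subgraph of the $n\times n\times f$ grid and has at most $s$ edges between any two consecutive floors. The floor is the third coordinate, and the edges between floors are called \emph{staircases}. Missing cells are obstacles, and missing edges are walls or ceilings.

Every building has a layering with small local games. Let $\Part^l$ consist of the nonempty intersections of $Y$ with the aligned cubes of side $2^l$. Then each context has at most $8$ inner states and $24$ exit states.

However, this layering ignores the walls. Suppose that one floor consists of $n$ parallel corridors and the floor above of $n$ corridors at right angles to them, with enough staircases to make the building connected. A cube of side $2$ that contains no staircase falls into four pieces. If the robot is in one piece and its goal in another, the local game cannot be won. Using the floors as contexts fails for the same reason.

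\section{Navigable Layerings}

We now state the property that the layerings in Sec.~\ref{sec:example} lack.

\begin{definition}
A layering is \emph{navigable} if, in each local game graph, the system has a winning strategy to reach any prescribed inner or exit state from any inner state. The \emph{size} of a context is its number of inner and exit states. The \emph{width} of a layering is the largest size of a context. The \emph{navigable width} $\nw(W)$ is the least width of a navigable layering of $W$, of any depth.
\end{definition}

\begin{proposition}\label{prop:nav}
A layering is navigable if and only if all its blocks are connected in $W$. In this case the dynamic controller completes every go-to task from every initial cell. Otherwise, there are an initial cell and a go-to task for which no play is winning.
\end{proposition}

\begin{proof}
By induction on $l$, all blocks are connected in $W$ if and only if the inner states of every context form a connected set in their graph $W^l$. The latter is clearly necessary for navigability. It is also sufficient: the system follows a path through inner states to its target, and in layer $0$ it waits at a closed door until the door opens.

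Suppose the layering is navigable, and let $l$ be the highest layer whose current state does not contain the goal $q$. Layer $l$ plays to reach the state containing $q$, and the lower layers only serve requests. All these games can be won. As the layers above $0$ have one environment state, a request stays the same until the layer that issued it changes its state. Induction from layer $0$ upwards shows that every request is served in finite time. Hence layer $l$ reaches its target, and the argument repeats with a smaller $l$ until the robot is at $q$.

If the layering is not navigable, the inner states of some context $\nu$ form at least two components. Place the initial cell in one and $q$ in another. Then the local specification of $\nu$ cannot be met during the first visit.
\end{proof}

We build navigable layerings by \emph{steps}. A step groups the vertices of the current quotient into connected sets. These are the contexts, and they become the blocks of the next partition. Blocks not mentioned in a step form singleton groups. We will often use that
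\begin{equation}\label{eq:deg}
 \text{the degree of a new block is at most the number of exit states of its context.}
\end{equation}
In particular, the degree of an unchanged block cannot grow. Also, every layering of a workspace of maximum degree $\Delta$ has width at least $\Delta+1$, because a cell and its neighbors belong to a common local game.

\section{Construction of Layerings}

We give two constructions. The first exploits small cuts and the second sparse minors. Buildings will need both.

\subsection{Workspaces with Small Cuts}

A \emph{region tree} is a rooted tree whose nodes are labeled by nonempty sets of cells, called \emph{regions}. The root is $Y$, the leaves are singletons, and the children of a node partition it. A node may have just one child, and all leaves have the same depth. The \emph{load} is the maximum of $\sum_i|\partial R_i|$ over all inner nodes, where the $R_i$ are the children of the node.

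Regions cannot serve as contexts. They may be disconnected, and a load of $D^2$ allows $D^2$ exits, whereas we aim at $O(D)$. We therefore keep many blocks in each region and only ensure that the edges among them have a vertex cover with $O(D)$ blocks. A block outside this cover then has few neighbors inside its region. Its neighbors outside the region are controlled by counting boundary edges.

The algorithm uses two operations on a graph with nonnegative vertex weights, both established in App.~\ref{app}. \emph{Greedy grouping} (Lem.~\ref{lem:greedy}) forms connected groups such that every non-singleton group has weight at most $2D$, and no two groups of weight at most $D$ are adjacent. \emph{Absorption} (Lem.~\ref{lem:absorb}) sets aside a small part $B$ of a vertex cover $C$. It then groups $C\setminus B$ and all its neighbors outside $C$ into stars $S_a$, $a\in C\setminus B$, of weight at most $2D$.

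\begin{algo}[Layering Procedure]\label{alg}
Let $D\ge1$ be an integer, and let a region tree of height $h$ and load at most $D^2$ be given. Start with the partition into singletons, and put $C_R=\emptyset$ for each leaf $R$. In round $j=1,\dots,h$, perform the following three steps, each simultaneously in all regions $R$ of height $j$. The children of $R$ are denoted by $R_i$.
\begin{enumerate}
\item Let $C_0=\bigcup_i C_{R_i}$. For a block $P\subseteq R_i$, let $\omega_0(P)$ count the edges of $\partial R_i$ with an end in $P$. Apply greedy grouping with weights $\omega_0$ to the blocks in $R$ that are not in $C_0$. Let $C$ consist of $C_0$ and the resulting blocks of weight greater than $D$.
\item For a block $P\subseteq R$, let $\omega(P)$ count the edges of $\partial R$ with an end in $P$. Apply absorption to the blocks in $R$, with cover $C$ and weights $\omega$. This gives a set $B\subseteq C$ and new blocks $S_a$, $a\in C\setminus B$.
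\item Apply greedy grouping with weights $\omega$ to the blocks $S_a$. Let $C_R$ consist of $B$ and the resulting blocks of weight greater than $D$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:cuts}
If $W$ has maximum degree at most $\Delta$, then Alg.~\ref{alg} yields a navigable layering of depth $3h$ and width at most $\Delta+10D+1$.
\end{proposition}

\begin{proof}
Put $\Delta'=\max\{\Delta,5D\}$. We show that all blocks have degree at most $\Delta'$ at all times. We also show that, after round $j$, every region $R$ of height $j$ is a union of blocks and
\begin{equation}\label{eq:inv}
 C_R\text{ covers all quotient edges inside }R,\qquad |C_R|\le 2|\partial R|/D.
\end{equation}
Both claims hold initially. A singleton context has size at most $\Delta'+1$ and preserves the degree bound by~\eqref{eq:deg}. We examine the other contexts of one round.

\emph{Step 1.} By~\eqref{eq:inv} and the bound on the load, $|C_0|\le2D$. The total $\omega_0$-weight is at most $D^2$, so $|C|\le3D$. By Lem.~\ref{lem:greedy}, $C$ covers all quotient edges inside $R$ after the step.

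Let $P\subseteq R_i$ be an inner state of a non-singleton context, and let $Q$ be a neighbor of $P$. If $Q\subseteq R_i$, then $Q\in C_0$ by~\eqref{eq:inv}. Otherwise $Q$ contains the other end of an edge counted by $\omega_0(P)$. Every inner or exit state of the context is such a neighbor, and the context has weight at most $2D$. Its size is therefore at most $4D$, which also bounds the new degree.

\emph{Step 2.} Each block in $R$ outside $C$ satisfies $\omega\le\omega_0\le D$, so Lem.~\ref{lem:absorb} applies and gives $|B|\le|\partial R|/D$. An inner or exit state of $S_a$ is $a$ itself, a neighbor of $a$, a member of $C$, or one of at most $\omega(S_a)\le2D$ blocks outside $R$. Hence $S_a$ has size at most $\Delta'+1+5D$.

All neighbors of $a$ in $R$ that are not in $C$ are absorbed into some star. The other members of $S_a$ have no neighbors in $R$ outside $C$. Consequently, after this step,
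\begin{equation}\label{eq:abs}
 \text{every block in $R$ that equals or is adjacent to some $S_a$ contains a member of $C$.}
\end{equation}
The new block $S_a$ thus has degree at most $3D+2D$, whatever the degree of $a$ was.

\emph{Step 3.} By~\eqref{eq:abs}, a non-singleton context has at most $3D$ inner or exit states inside $R$. By its weight, it has at most $2D$ exit states outside $R$. Its size and its new degree are at most $5D$.

A block that belonged neither to $B$ nor to a star has all its neighbors within $R$ in $B$. An edge between two groups of Step~3 has an end of weight greater than $D$. Hence $C_R$ is a vertex cover. There are at most $|\partial R|/D$ groups of weight greater than $D$, which proves~\eqref{eq:inv}.

At the root we have $\partial Y=\emptyset$, so the final quotient has no edges by~\eqref{eq:inv}. Since it is connected, it is a single block. All groups were connected, so the layering is navigable by Prop.~\ref{prop:nav}. Its width is at most $\Delta'+1+5D\le\Delta+10D+1$.
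\end{proof}

\subsection{Workspaces with Sparse Minors}

For an integer $d\ge1$, a graph is \emph{$d$-sparse} if each of its minors has at most $d$ times as many edges as vertices. Planar graphs are $3$-sparse. Graphs without a $K_h$ minor are $d$-sparse for some $d=O(h\sqrt{\log h})$ \cite{Kos,Tho}.

The next result shrinks a sparse part of a workspace as long as that part is large compared with its boundary.

\begin{proposition}\label{prop:shrink}
Let $H$ have maximum degree at most $\Lambda$, where $\Lambda\ge128d^2$. Let $U$ induce a connected $d$-sparse subgraph of $H$, and let at most $\beta$ vertices of $U$ have a neighbor outside $U$. If $|U|\ge\max\{2,32d\beta\}$, then $U$ can be partitioned into at most $(1-\frac1{32d})|U|$ connected contexts, each of size at most $\Lambda+2d+1$ and with at most $\Lambda$ exit states.
\end{proposition}

\begin{proof}
Put $u=|U|$. Call a vertex of $U$ \emph{light} if it has degree at most $\Lambda/2$ and no neighbor outside $U$. As $U$ spans at most $du$ edges, at most $\beta+4du/\Lambda\le u/(16d)$ vertices of $U$ are not light.

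Take a maximal matching among the light vertices. If it has at least $u/(32d)$ edges, use these as contexts and leave all other vertices as singletons. A matched pair has size at most $\Lambda$, so we are done.

Otherwise, let $C$ consist of the matched vertices and the vertices of $U$ that are not light. Then $|C|\le u/(8d)$. Every $v\in U\setminus C$ has a nonempty neighborhood contained in $C$.

Build a graph $F$ on $C$, starting without edges. Go through the vertices $v\in U\setminus C$. Whenever $v$ has two neighbors that are not yet adjacent in $F$, join one such pair and \emph{mark} $v$. The graph $F$ is a minor of the subgraph induced by $U$. Hence at most $d|C|$ vertices are marked. Moreover, every subgraph of $F$ has a vertex of degree at most $2d$, so $C$ can be ordered such that each vertex has at most $2d$ later neighbors in $F$.

The neighborhood of an unmarked $v\in U\setminus C$ is a clique of $F$. Assign $v$ to its earliest neighbor $a$. All other neighbors of $v$ are then later $F$-neighbors of $a$. If at least $2d$ vertices are assigned to $a$, form a context from $a$ and these vertices. Its inner and exit states are among $a$, the neighbors of $a$ in $H$, and the later neighbors of $a$ in $F$. It thus has size at most $\Lambda+2d+1$. At least $2d+1$ of these states are inner, so at most $\Lambda$ are exits.

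Leave all other vertices as singletons. The number of contexts is at most $|C|+d|C|+2d|C|\le4d|C|\le u/2$.
\end{proof}

\begin{proposition}\label{prop:sparse}
A $d$-sparse workspace of maximum degree at most $\Delta$ has a navigable layering of depth $O(d\log N)$ and width at most $\max\{\Delta,128d^2\}+2d+1$.
\end{proposition}

\begin{proof}
Put $\Lambda=\max\{\Delta,128d^2\}$, and apply Prop.~\ref{prop:shrink} with $\beta=0$ to the whole quotient until one block remains. Each quotient is a minor of $W$ and hence $d$-sparse. Its maximum degree is at most $\Lambda$ by~\eqref{eq:deg}.
\end{proof}

\section{Limits of Hierarchical Decomposition}

We first construct workspaces for which every navigable layering has a large local game. We then match the resulting bounds with those of the previous section.

\subsection{Hard Workspaces}

For a permutation $\sigma$ of $\{1,\dots,m\}$, let $H_\sigma$ consist of two disjoint paths $u_1\dots u_m$ and $v_1\dots v_m$ together with the \emph{rungs} $u_iv_{\sigma(i)}$. This graph is connected and has $2m$ vertices, $3m-2$ edges and maximum degree at most three. We count a graph among its own subdivisions.

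\begin{proposition}\label{prop:hard}
There is a constant $\gamma>0$ such that, for every $m\ge1$ and all but a fraction $2^{-m}$ of the permutations $\sigma$, every subdivision $W$ of $H_\sigma$ satisfies $\nw(W)>\gamma\sqrt m$.
\end{proposition}

\begin{proof}
We will choose $\gamma<1$, so we may assume $m\ge2$. Fix an integer $w$ with $1\le w\le\sqrt m$, and suppose that some subdivision of $H=H_\sigma$ has navigable width at most $w$. We show that $\sigma$ has a short description.

By Lem.~\ref{lem:sequence} in App.~\ref{app}, we can pass from the singletons of $H$ to one block by uniting two adjacent blocks at a time, such that all blocks always have degree less than $w$. For each union, choose an edge joining the two blocks. These edges form a spanning tree $T$ of $H$, and every block spans a subtree of $T$. As $T$ has no cycle, the edges of $T$ leaving a block lead to different blocks. So fewer than $w$ edges of $T$ leave any block.

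\emph{A balanced coloring.} Put $t=\lceil\sqrt m\rceil\ge2$, and start with all vertices uncolored. Whenever a union creates a block that has at least $t$ uncolored vertices or is the final block, give its uncolored vertices a new color. Number the colors $1,\dots,p$ in this order, and let $B_i$ be the block that introduced color $i$. Each color is used at most $2(t-1)\le2\sqrt m$ times. Each color but the last is used at least $t$ times, so $p\le3\sqrt m$.

When $B_i$ is created, it has fewer than $w$ neighboring blocks. The uncolored vertices of any one of them will all receive the same color, and no vertex of $B_i$ receives a color above $i$. Hence color $i$ is adjacent to fewer than $w$ larger colors. At most $wp$ pairs of colors, equal colors included, therefore occur on the edges of $H$.

\emph{The description.} Root $T$, and record the following data.
\begin{enumerate}
\item The shape of $T$ as an ordered rooted tree. There are at most $4^{2m}$ choices. From now on, vertices are named by their position in this tree.
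\item The number $p$ and, for each $i$, the vertex of $B_i$ closest to the root. There are at most $3\sqrt m\,(2m)^{3\sqrt m}=2^{O(m)}$ choices.
\item For each non-root vertex $v$, the number $r(v)$ of sets $B_i$ that contain the parent of $v$ but not $v$. These $2m-1$ numbers sum to at most $wp\le3m$, so there are at most $2^{5m}$ choices.
\item The set of color pairs that occur on edges. There are at most $2^{p^2}\le2^{9m}$ choices.
\item The $m-1$ edges outside $T$.
\end{enumerate}
Items 1--3 determine all $B_i$, from the root downwards. Indeed, the sets containing the root are given by item~2. The sets containing the parent of $v$ form a chain that increases with the index. To obtain those containing $v$, remove the $r(v)$ sets of smallest index and add the sets for which item~2 names $v$. This also determines the coloring, since the color of $v$ is the least $i$ with $v\in B_i$.

Given items 1--4, the edges in item~5 are chosen from at most $wp\cdot4m\le M:=12wm^{3/2}$ pairs of vertices. As $M\ge m$, the number of choices is at most
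\[
 \frac{M^{m-1}}{(m-1)!}\le\frac{M^m}{m!}\le(12e\,w\sqrt m)^m .
\]
The five items determine $H$ up to isomorphism. To recover $\sigma$, it suffices to mark the rungs and the vertices $u_1$ and $v_1$, for which there are $2^{O(m)}$ choices.

Thus at most $(c_0w\sqrt m)^m$ permutations are possible, for an absolute constant $c_0\ge1$. Since $m!\ge(m/e)^m$, they form a fraction of at most $(ec_0w/\sqrt m)^m$. Take $\gamma=1/(2ec_0)$ and $w=\lfloor\gamma\sqrt m\rfloor$. If this $w$ is zero, the claim is trivial.
\end{proof}

These graphs fit into buildings, using a number of staircases per pair of floors that is only linear in $m$.

\begin{proposition}\label{prop:embed}
Let $a\ge b\ge1$ be integers with $9a\le n$, $2b\le f$ and $8ab\le s$. For every permutation $\sigma$ of $\{1,\dots,ab\}$, some subdivision of $H_\sigma$ is an $(n,f,s)$-building.
\end{proposition}

\begin{proof}
In this proof $(x,y,z)$ are grid coordinates, and $z$ is the floor. We use the cross-section $0\le y<2a$, $0\le z<2b$, and call its points $(y,z)=(2i,2j)$ \emph{ports}. Ports with the same $j$ form a row, and ports with the same $i$ form a column.

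Every permutation of the ports can be carried out in three phases: within rows, within columns, and within rows again. To see this, join the source row of each port to its target row. This gives an $a$-regular bipartite multigraph, which has a proper edge coloring with $a$ colors by K\"onig's theorem. Move each port to the column given by its color, then to its target row, and then to its target.

We realize the phases one after another along the $x$-axis, using the disjoint wires of Lem.~\ref{lem:wires} in App.~\ref{app}. In a row phase, row $j$ uses that lemma with $r=a$ and $(y,z)=(u,2j+\varepsilon)$. In the column phase, column $i$ uses it with $r=b$ and $(y,z)=(2i+\varepsilon,u)$. Different rows or columns occupy disjoint boxes. Consecutive phases share one cross-section, in which the later phase uses only its starting ports. We obtain $ab$ disjoint wires that realize any given permutation within $2a+b+4$ cross-sections. In each phase, a wire passes between two given consecutive floors at most twice.

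Add one cross-section at each end, and extend the wires to its ports. In each of these two cross-sections, take a path that runs through all cells floor by floor, and trim it to start and end at ports. Number the ports along these paths by $u_1,\dots,u_{ab}$ and $v_1,\dots,v_{ab}$, and let the wires join $u_i$ to $v_{\sigma(i)}$. The result is a subdivision of $H_\sigma$. It uses $2a+b+6\le9a$ cross-sections and at most $6ab+2\le8ab$ staircases between any two consecutive floors.
\end{proof}

\subsection{Optimality}

We prove three results. The first shows that Alg.~\ref{alg} has the right dependence on both degree and treewidth.

\begin{theorem}\label{thm:tw}
Let $\Delta\ge3$, $k\ge1$ and $\lambda\ge2$ be integers. Every workspace of maximum degree at most $\Delta$ and treewidth at most $k$ has a navigable layering of width $O(\Delta+\sqrt{\lambda\Delta k})$ and depth $O(1+\log N/\log\lambda)$. The largest navigable width of such a workspace is $\Theta(\Delta+\sqrt{\Delta k})$.
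\end{theorem}

\begin{proof}
The first claim follows from Prop.~\ref{prop:cuts} and Lem.~\ref{lem:regions} in App.~\ref{app}. With $\lambda=2$, it gives the upper bound in the second claim.

The star with $\Delta$ leaves has treewidth one and navigable width $\Delta+1$. This settles the lower bound for $k=1$. For $k\ge2$, put $m=(\Delta-2)\lfloor k/2\rfloor\ge\Delta k/9$, and choose $\sigma$ with $\nw(H_\sigma)>\gamma\sqrt m$ by Prop.~\ref{prop:hard}. Cut both paths of $H_\sigma$ into segments of $\Delta-2$ vertices. This is a step whose contexts have size at most $2\Delta$. Its quotient $W$ has at most $k$ vertices and maximum degree at most $\Delta$. Any navigable layering of $W$ can be appended to this step, so $\max\{2\Delta,\nw(W)\}>\gamma\sqrt m$. Hence $W$ or the star has navigable width at least $\max\{\Delta,\gamma\sqrt m/2\}$.
\end{proof}

Next we determine when local games of constant size exist for every placement of walls and obstacles. Call a class of workspaces \emph{monotone} if it contains every workspace that is a subgraph of one of its members.

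\begin{theorem}\label{thm:class}
For a monotone class of workspaces the following are equivalent, with constants depending on the class.
\begin{enumerate}
\item[(i)] The navigable width is bounded.
\item[(ii)] All members have navigable layerings of bounded width and depth $O(\log N)$.
\item[(iii)] The maximum degree is bounded, and there is an $h$ such that no member has a $K_h$ minor.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:sparse}, (iii) implies (ii), and (ii) implies (i). Assume (i). The degree is bounded because it is smaller than the navigable width. Suppose a member has a $K_{2m}$ minor. Then it has every $H_\sigma$ on $2m$ vertices as a minor. A graph that has a minor of maximum degree at most three contains a subdivision of that minor \cite[Sec.~1.7]{Diestel}. These subdivisions belong to the class, and one of them has navigable width greater than $\gamma\sqrt m$ by Prop.~\ref{prop:hard}. So $m$ is bounded.
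\end{proof}

Finally, we return to the buildings of Sec.~\ref{sec:example}.

\begin{theorem}\label{thm:building}
Let $n\ge2$ and $1\le s\le n^2$. The largest navigable width of an $(n,f,s)$-building is
\[
 \Theta(1)\quad\text{if }f=1,\qquad\qquad
 \Theta\bigl(\sqrt{\min\{s,\,nf\}}\bigr)\quad\text{if }f\ge2.
\]
The upper bounds are attained by layerings of depth $O(\log N)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} A building has maximum degree at most six. If it has no staircase, it is planar, and Prop.~\ref{prop:sparse} gives constant width. This covers $f=1$.

Slicing the grid along its first coordinate and taking pairs of consecutive slices as bags shows that the treewidth is less than $2nf$. So Thm.~\ref{thm:tw} gives width $O(\sqrt{nf})$.

For the bound $O(\sqrt s)$, assume there is a staircase. For a connected component $U$ of a floor, let $\beta_U$ count its cells incident with a staircase. Then $\beta_U\ge1$, since the building is connected, and these numbers sum to at most $2s$ on each floor. Apply Prop.~\ref{prop:shrink}, with $d=3$ and $\Lambda=1152$, simultaneously to all components $U$ that still consist of at least $96\beta_U$ blocks, and repeat. The hypotheses persist: each component stays connected and planar, at most $\beta_U$ of its blocks have an outside neighbor, and all degrees stay at most $\Lambda$ by~\eqref{eq:deg}.

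After $O(\log N)$ steps with contexts of constant size, every floor has at most $192s$ blocks. Taking pairs of consecutive floors as bags shows that the quotient has treewidth less than $384s$. Its degree is bounded, so Thm.~\ref{thm:tw} completes the layering with width $O(\sqrt s)$ in $O(\log N)$ further steps.

\emph{Lower bound.} Let $f\ge2$. If $n<9$ or $s<8$, then $s\le64$ and there is nothing to prove. Otherwise put
\[
 a=\min\{\lfloor n/9\rfloor,\lfloor s/8\rfloor\},\qquad
 b=\min\{a,\lfloor f/2\rfloor,\lfloor s/(8a)\rfloor\}.
\]
By Props.~\ref{prop:hard} and~\ref{prop:embed}, some $(n,f,s)$-building has navigable width greater than $\gamma\sqrt{ab}$. If $a=\lfloor s/8\rfloor$ or $b=\lfloor s/(8a)\rfloor$, then $ab\ge s/16$. In the remaining case $a\ge n/18$. Then either $b=a$ and $ab\ge n^2/324\ge s/324$, or $b=\lfloor f/2\rfloor\ge f/3$ and $ab\ge nf/54$. Hence $ab\ge\min\{s,nf\}/324$ in all cases.
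\end{proof}

Without a restriction on the staircases, the worst case is thus $\Theta(\sqrt n)$ for two floors and $\Theta(n)$ for $n$ floors. With a bounded number of staircases between consecutive floors it is constant, regardless of the size and the number of the floors.

\begin{remark}
Given a tree decomposition of width $k$, the layering in Thm.~\ref{thm:tw} can be computed in polynomial time. The set $B$ in Lem.~\ref{lem:absorb} solves a maximum-weight closure problem, and the stars are obtained from a maximum flow by canceling cycles. The construction in Prop.~\ref{prop:shrink} is greedy, and the tree decompositions used for buildings are explicit.

Environment states need not enlarge the local games much either. Repeating the partition $\Part^0$ once does not change the width, and it leaves at most $2^\Delta$ environment states in any local game.
\end{remark}

\begin{remark}
Twin-width is at most the largest quotient degree along any sequence of pairwise unions from the singletons to one block~\cite{HNST}. By Thm.~\ref{thm:tw} and Lem.~\ref{lem:sequence}, a connected graph of maximum degree $\Delta$ and treewidth $k$ therefore has twin-width $O(\Delta+\sqrt{\Delta k})$.
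\end{remark}

\subsection{Comments on the Scope}

We have counted exit states because they belong to the local game graphs of~\cite{SM}. One could instead bound only the number of inner states of a context and the number of different requests it can receive. If both are at most $r$, and $r\ge\Delta$, then the width is at most $r(r+1)$. So the characterization in Thm.~\ref{thm:class} is the same for this measure on classes of bounded degree, and the lower bounds for buildings hold with halved exponents.

Reversibility cannot be dropped from the upper bounds. In a directed cycle, the only nonempty strongly connected sets are the singletons and the whole cycle. A navigable layering then needs a local game with $N$ states, although the graph is planar.

Our layerings are chosen freely and need not respect given rooms or floors. They guarantee that reachability requests can be served. They do not bound the length of the resulting paths, and they do not decompose arbitrary temporal specifications. The constants are not optimized, and those in Prop.~\ref{prop:sparse} are large.

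We also leave open the exact dependence on the excluded minor. For $K_h$-minor-free workspaces of degree at most three, Prop.~\ref{prop:sparse} gives width $O(h^2\log h)$. Prop.~\ref{prop:hard} gives the lower bound $\Omega(h)$, since $H_\sigma$ has no $K_h$ minor when $3m-2<\binom h2$.

\section{Conclusion}

We have determined how small the local games of a hierarchy over a reversible workspace can be if all navigation tasks are to remain solvable. In a monotone class, constant size is possible exactly when the degree is bounded and a minor is excluded. For bounded degree, the worst-case size grows as the square root of the treewidth. For buildings with at least two floors, it grows as the square root of the number of staircases between floors, until that number reaches the vertical cross-section of the building. Logarithmically many layers attain these bounds, and additional layers improve the worst case by at most a constant factor.

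\appendix
\section{Additional Lemmas}\label{app}

In the first two lemmas, $H$ is a graph with nonnegative vertex weights $\omega$, and $D>0$.

\begin{lemma}\label{lem:greedy}
The vertices of $H$ can be partitioned into connected groups such that every non-singleton group has weight at most $2D$, and no two groups of weight at most $D$ are adjacent.
\end{lemma}

\begin{proof}
Start with singletons. While two adjacent groups both have weight at most $D$, unite them.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $C$ be a vertex cover of $H$ such that every vertex outside $C$ has weight at most $D$. Then there are a set $B\subseteq C$ with $|B|\le\omega(V(H))/D$ and disjoint sets $S_a$, $a\in C\setminus B$, such that
\begin{enumerate}
\item[(i)] $S_a$ consists of $a$ and some of its neighbors outside $C$, and $\omega(S_a)\le2D$;
\item[(ii)] every vertex outside $C$ with a neighbor in $C\setminus B$ lies in some $S_a$.
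\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma(v)=\{v\}$ for $v\in C$, and let $\Gamma(v)\subseteq C$ be the neighborhood of $v$ for $v\notin C$. For $B\subseteq C$, let $g(B)$ be the total weight of the vertices $v$ with $\Gamma(v)\subseteq B$. Choose $B$ to maximize $g(B)-D|B|$. Comparison with the empty set gives $D|B|\le g(B)\le\omega(V(H))$.

Let $A=C\setminus B$ and $J=\{v\mid\Gamma(v)\cap A\ne\emptyset\}$. For every $A'\subseteq A$, the vertices $v\in J$ with $\Gamma(v)\cap A\subseteq A'$ have total weight
\[
 g(B\cup A')-g(B)\le D|A'|,
\]
by the choice of $B$. By the max-flow min-cut theorem, the weight of each $v\in J$ can therefore be distributed over $\Gamma(v)\cap A$ such that no element of $A$ receives more than $D$.

Choose such a distribution with minimal support, viewed as a bipartite graph between disjoint copies of $J$ and $A$. This graph is a forest. Otherwise, alternately adding and subtracting weight around a cycle would remove an edge without changing any total. Root each tree that has an edge at a vertex on the side of $A$.

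Assign each $v\in J$ of degree one to its only neighbor, and each $v\in J$ of larger degree to one of its children. If $v\in J$ has degree zero, then it has weight zero, and we assign it to any element of $\Gamma(v)\cap A$. Let $S_a$ be the set of vertices assigned to $a$. It contains $a$ and no other vertex of $C$. Its members of degree at most one weigh at most $D$ in total. Its only possible further member is the parent of $a$, which lies outside $C$ and weighs at most $D$. This proves (i), and (ii) holds because all of $J$ is assigned.
\end{proof}

\begin{lemma}\label{lem:regions}
Let $W$ have maximum degree at most $\Delta$ and treewidth at most $k$, and let $\lambda\ge2$. Then $W$ has a region tree of load at most $6\lambda\Delta(k+1)$ and height $O(1+\log N/\log\lambda)$.
\end{lemma}

\begin{proof}
By Bodlaender~\cite{Bod}, $W$ has a rooted binary tree decomposition of depth $O(\log N)$ whose bags have at most $3(k+1)$ vertices. Assign each cell to the highest node whose bag contains it. Let $R_t$ be the set of cells assigned to the subtree of a node $t$.

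Consider an edge $uv$ with $u\in R_t$ and $v\notin R_t$. All bags containing $u$ lie in the subtree of $t$, so $v$ occurs both inside and outside this subtree. Hence $v$ is in the bag of $t$, and $|\partial R_t|\le3\Delta(k+1)$.

Split $R_t$ into the cells assigned to $t$ and the rest. Halve the first part repeatedly down to singletons. Split the second part into the sets $R_{t'}$ of the children $t'$ of $t$, and continue with these. After omitting empty sets, this gives a tree of height $O(\log N)$ with at most two children per node, in which every region has at most $6\Delta(k+1)$ boundary edges.

Repeat leaves so that all have the same depth, divisible by $\lfloor\log_2\lambda\rfloor$. Keep only the levels divisible by this number. Each node then has at most $\lambda$ children.
\end{proof}

\begin{lemma}\label{lem:sequence}
Let $W$ be a subdivision of $H$ with $\nw(W)\le w$. Then one can pass from the singletons of $H$ to a single block by uniting two adjacent blocks at a time, such that all quotients have maximum degree less than $w$.
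\end{lemma}

\begin{proof}
We first find such a sequence for $W$. Take a navigable layering of width at most $w$. To pass from $\Part^l$ to $\Part^{l+1}$, unite adjacent blocks inside the same context for as long as possible. An intermediate block is a union of inner states of one context. Each of its neighbors contains a further inner or exit state of that context, so its degree is less than $w$.

Now intersect all blocks with $V(H)$ and discard empty sets. The resulting blocks are connected in $H$, because a path of $W$ between vertices of $H$ traverses whole subdivided edges. Consecutive partitions are therefore equal or differ by the union of two adjacent blocks. Omit the repetitions.

To bound the degrees, fix a partition in the sequence for $W$ and a block $P$ that meets $V(H)$. For each other block $Q$ joined to $P$ by an edge of $H$, choose such an edge. Follow its path in $W$ from the end in $P$ to the first vertex outside $P$. The block of this vertex is connected, so it is either $Q$ or contained in the interior of that path. Different blocks $Q$ thus give different neighbors of $P$ in the quotient of $W$, and there are fewer than $w$ of those.
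\end{proof}

\begin{lemma}\label{lem:wires}
Let $\tau$ be a permutation of $\{0,\dots,r-1\}$. In the grid of points $(x,u,\varepsilon)$ with $0\le x\le r+1$, $0\le u<2r$ and $\varepsilon\in\{0,1\}$, let wire $i$ consist of the straight segments through
\begin{gather*}
 (0,2i,0),\quad(i+1,2i,0),\quad(i+1,2i,1),\quad(i+1,2\tau(i)+1,1),\\
 (i+1,2\tau(i)+1,0),\quad(r+1,2\tau(i)+1,0),\quad(r+1,2\tau(i),0).
\end{gather*}
These wires are vertex-disjoint paths. Each has two segments in direction $u$ and two in direction $\varepsilon$, and meets the plane $x=0$ only in its first point.
\end{lemma}

\begin{proof}
In the plane $\varepsilon=1$, wire $i$ has $x=i+1$. In the plane $\varepsilon=0$, the initial segments have distinct even values of $u$ and satisfy $x\le r$. The later segments in direction $x$ have distinct odd values of $u$. The final points have distinct even values of $u$ and satisfy $x=r+1$. So no point is used twice. The other claims can be read off the list of points.
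\end{proof}

\end{document}
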